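# Counting to Three: Structural Consistency of Timescale Graphical Event Models for Smooth Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive Timescale Graphical Event Models (RTGEMs) summarize the history of an event stream by counting events in intervals of the past and truncating each count at a threshold $k$. The threshold is usually set to 1, and it plays no role in the known approximation and consistency theorems.

We show that when the data come from a smooth process, rather than from an RTGEM, the threshold decides whether the learned graph is right. Over a nonparametric class of regular processes, the RTGEM with the best BIC score is consistent for the dependency graph if and only if $k\ge3$. With $k=1$ or $k=2$ it can contain a false edge with probability tending to one. We also give matching upper and lower rates for every smooth process with nontrivial dependence. At observation time $T$, the loss in log-likelihood per unit time has order $1/\log^2T$ for $k\ge2$, and typically $1/\log T$ for $k=1$.

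## 1 Introduction

A graphical model of an event stream is often fitted in order to learn which kinds of events influence which others. Gunawardana and Meek (2016) introduced RTGEMs for this purpose. They proved that RTGEMs approximate every smooth finite-horizon process, and that BIC identifies the correct model when the data come from an RTGEM. The two theorems concern different processes, since an RTGEM intensity is a step function of the ages of past events. They left open both learning rates and structural consistency outside the model class.

An RTGEM also has a setting that has drawn little attention: the threshold at which it truncates counts. Gunawardana and Meek fix it at 1 and observe that their results hold for other values too. We ask how high an RTGEM has to count in order to learn the graph of a smooth process.

It is not obvious that any threshold suffices. An RTGEM sees the true parents of a label only through truncated counts, and other labels carry information about what the counts omit. The likelihood gained from a false edge can therefore grow almost linearly in $T$.

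Our main result is that, for regular processes, counting to three is necessary and sufficient. We show that the main regularity condition, which excludes plateaus in the effect of an event, cannot be dropped at any threshold. For general smooth processes we determine the approximation and learning rates, and we give a modified score that recovers the graph at every threshold. All results concern the maximizer of the score over the entire infinite family of RTGEMs, computed from one realization with no known bound on horizons or intensities.

## 2 Related Work

The closest work is Gunawardana and Meek (2016), whose models and score we use unchanged. Behrendt (2020) studies the choice of the initial timescale empirically, and Bhattacharjya et al. (2018) learn models with one window per edge. Both record only whether a parent has occurred. Graph recovery with smooth kernels is known for Hawkes-type models (e.g. Cai et al., 2020), where past events enter through a sum. We assume no such form.

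Csiszár and Shields (2000) proved that BIC is consistent for the order of a Markov chain without a prior bound, and Csiszár and Talata (2006) treated sources with infinite context trees. Our uniform likelihood bound uses mixture and union-bound ideas from that literature and from Barron and Cover (1991).

Friedman and Goldszmidt (1996) choose a discretization and a Bayesian network with a single score. Sun et al. (2024) show that a fixed discretization destroys conditional independence among Gaussian variables. Zhang (1991) showed that tuning a kernel regression by cross-validation selects the number of covariates consistently. The cubic cost of rounding within an interval is classical in quantization theory (Gray and Neuhoff, 1998). We know of no earlier result in which the truncation of counts determines structural consistency.

## 3 Background

We observe events with labels in a finite set $\mathcal L$ on $[0,T]$, starting from an empty history. We write $\tau=\log T$, and "w.h.p." means with probability tending to one as $T\to\infty$. Positive constants $c,C$ depend only on the process and on $k$, and may change from line to line. The symbol $\asymp$ denotes equality up to such constants.

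### 3.1 Smooth Processes

Let $H\ge1$ be a power of two. The *window* $X_t$ is the set of pairs $(s,l')$ giving the age $s\in(0,H]$ and label of each recent event at time $t$. We write $x+z$ for the multiset $x$ with the event $z$ added. An event $z$ has *no effect* on $f$ if $f(x+z)=f(x)$ for all $x$.

**Definition 1.** A process is *smooth* if each label $l$ has conditional intensity $f_l(X_t)$, where $f_l$ is defined on finite multisets in $[0,H]\times\mathcal L$ and satisfies:

- $0<a\le f_l\le b$;
- changing the age of one event by $u$ changes $f_l$ by at most $K|u|$;
- events of age $H$ have no effect on $f_l$.

Its *dependency graph* contains $l'\to l$ if some $l'$-event has an effect on $f_l$. We call these edges *true* and all others *false*.

This class contains the processes in the universal approximation theorem of Gunawardana and Meek. The dependency graph is the smallest graphical event model for which the process is Markov, or its local independence graph (Didelez, 2008).

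**Example 1.** A nonlinear Hawkes process has $f_l(x)=F_l\big(\sum_{(s,l')\in x}w_{l'l}(s)\big)$. It is smooth if the kernels are Lipschitz and vanish at $H$, and each $F_l$ takes values in $[a,b]$ and has a bounded, continuous, positive derivative.

A smooth process can be built by thinning a rate-$b$ Poisson process for each label. Copies with different initial histories agree forever after the first common gap of length $H$ in these Poisson processes (cf. Brémaud and Massoulié, 1996). There is therefore a unique stationary version. Expectations of quantities with no time index refer to it.

### 3.2 Recursive Timescale GEMs

Each edge of an RTGEM carries a partition of an interval $(0,2^j]$, $j\ge0$, whose right endpoint is the edge's *horizon*. The partition starts as $\{(0,1]\}$, which fixes our unit of time. It is refined by halving an interval or by appending $(2^j,2^{j+1}]$.

The score decomposes over target labels, so fix $l$ and put $f=f_l$. A *cell* is one interval on an edge into $l$, together with the parent label. The set $Q$ of all these cells is the *design* of $l$. The model records the number of events in each cell, truncated at $k$, and has one free rate for each vector of counts. It thus has $N(Q)=(k+1)^{|Q|}$ parameters.

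For a candidate intensity $\mu$, let $\ell(\mu)=\sum_i\log\mu_{t_i}-\int_0^T\mu_t\,dt$, where the $t_i$ are the times of the $l$-events. The BIC score is
$$\mathcal S(Q)=\max_\theta\ell(\theta)-N(Q)\log T,$$
where $\theta$ ranges over the rate vectors of $Q$. We write $\hat Q$ for any maximizer of $\mathcal S$ over all designs. The *BIC model* consists of these maximizers, one for each label.

## 4 Approximation Rates

Let $d(u,v)=u\log(u/v)-u+v$. For a $\sigma$-field $\mathcal A$ put $R(\mathcal A)=E\,d(f,E[f\mid\mathcal A])$. Let $\mathcal F_Q$ be generated by the truncated counts of $Q$, and write $R(Q)=R(\mathcal F_Q)$. This is the contribution of $l$ to the Kullback–Leibler divergence per unit time under the best parameters for $Q$.

Set $r=1$ if $k=1$ and $f(x+z+z)\ne f(x+z)$ for some $x,z$. Otherwise set $r=2$. In Example 1, every label with a parent has $r=1$ exactly when $k=1$.

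**Theorem 1.** *If the process is smooth and $l$ has a parent, then as $N\to\infty$,*
$$\min_{N(Q)\le N}R(Q)\asymp(\log N)^{-r}.$$

Error $\epsilon$ thus typically takes $\exp(\Theta(1/\epsilon))$ parameters at threshold 1, and $\exp(\Theta(1/\sqrt\epsilon))$ at every higher threshold.

## 5 Consistency

We first describe the BIC model for arbitrary smooth processes, and then determine when its graph is exactly right.

### 5.1 Learning Rates

Let $\lambda_t=f(X_t)$, and let $\hat R(Q)=(\ell(\lambda)-\max_\theta\ell(\theta))/T$ be the amount per unit time by which the fitted log-likelihood falls short of the true one.

**Theorem 2.** *For every smooth process and every $k$, the following hold w.h.p. The score has a maximizer. If $l$ has no parent, $\hat Q$ is empty. Otherwise $\hat Q$ contains every true edge into $l$, and*
$$|\hat Q|\asymp\log T,\qquad N(\hat Q)\le T,\qquad \hat R(\hat Q)\asymp(\log T)^{-r}.$$

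Only $T^{O(1)}$ designs have $N(Q)\le T$, so w.h.p. enumeration finds $\hat Q$ in time polynomial in $T$. A large additional penalty removes all false edges.

**Corollary 3.** *Subtract $T/\sqrt{\log T}$ from the score for each edge. For every smooth process and every $k$, the graph of the resulting maximizer is the dependency graph w.h.p.*

### 5.2 Structural Consistency

We now return to BIC itself. The *profile* of a true edge $e=(l'\to l)$ is $\varphi_e(s)=f_l(\{(s,l')\})$, the rate after a single parent event of age $s$.

**Definition 2.** A smooth process is *regular* if there are a finite set $Z$ and constants $c,\alpha>0$ such that each true edge $e=(l'\to l)$ satisfies the following.

1. *No plateau.* There is a finite union $S_e\subset(0,H)$ of open intervals with endpoints in $Z$ such that $l'$-events with ages in $(0,H]\setminus S_e$ have no effect on $f_l$. On $S_e\setminus Z$ the profile is $C^1$, with $|\varphi_e'(s)|\ge c\operatorname{dist}(s,Z)^\alpha$.
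2. *Gradual onset.* If $l'\ne l$, an $l'$-event of age 0 has no effect on $f_l$.
3. *Rational support.* The endpoints of $S_e$ are rational.

**Example 2.** The process of Example 1 is regular if its kernels are piecewise polynomial with rational knots and no nonzero constant piece, and $w_{l'l}(0)=0$ for $l'\ne l$. Definition 2 also allows non-additive interactions among any number of events.

**Theorem 4.** *Let $k\ge3$. For every regular process, w.h.p. the graph of the BIC model is the dependency graph, and each edge $e$ has the smallest available horizon that covers $S_e$.*

The following informal calculation explains the number three. The penalty depends only on the number of cells, so false edges compete with true edges for cells. Suppose the true edges have cells of length $h$. Splitting one of them gains about $h^3$ from better timing, and $h^{k+1}$ from losing fewer events to truncation.

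A single cell on a false edge can help with all true cells at once. With probability about $h^{k-1}$, some true cell shows the count $k$, and it then hides a further event with probability about $h$. The false cell can change that probability by a constant factor, which moves the forecast by about $h$. Its gain is about $h^{k-1}h^2=h^{k+1}$. This is negligible beside a split exactly when $k\ge3$.

### 5.3 False Edges

For $k\le2$ the two gains have the same order, and the false edge can win.

**Example 3.** There are three labels, `A`, `B` and `D`, and $H=2$. The `A`-events form a unit-rate Poisson process. Let $w(s)=\max(0,\min(s,1-s))$ and $v(s)=w(s/2)$. Write $w_{(i)}$ and $v_{(i)}$ for the $i$th largest values of $w$ and $v$ over the ages of the `A`-events, with missing values equal to 0. Put
$$f_{\mathtt B}=1+v_{(1)}+\dots+v_{(k+1)},\qquad f_{\mathtt D}=\eta(1+w_{(1)})+w_{(k+1)}.$$
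This process is regular, and its graph is `B` ← `A` → `D`. For small $\eta>0$, the label `D` is an alarm that mostly sounds after a burst of more than $k$ `A`-events. The *plateau variant* replaces $v$ by $\min(v,1/4)$, and violates only condition 1 of Definition 2.

**Theorem 5.** *Let $\eta$ be sufficiently small. If $k\in\{1,2\}$, then w.h.p. the BIC model for Example 3 has a false edge into `B`. For the plateau variant, the same holds for every $k\ge1$.*

Together, Theorems 4 and 5 show that BIC is structurally consistent on all regular processes if and only if $k\ge3$.

## 6 Conclusions

The count threshold of an RTGEM matters once the data are smooth. Counting to two squares the error rate, and higher thresholds improve only its constant. Counting to three leaves the rate unchanged but makes the learned graph correct for regular processes.

These are asymptotic statements in $\log T$, and we make no claim about practical sample sizes. They concern the global maximizer of the score, so the behavior of greedy search on smooth processes remains open. We have not determined whether conditions 2 and 3 of Definition 2 can be removed.

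## References

A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Trans. Inf. Theory*, 37(4):1034–1054, 1991.

P. Behrendt. Learnability of timescale graphical event models. arXiv:2005.12186, 2020.

D. Bhattacharjya, D. Subramanian, and T. Gao. Proximal graphical event models. In *NeurIPS*, 2018.

P. Brémaud and L. Massoulié. Stability of nonlinear Hawkes processes. *Ann. Probab.*, 24(3):1563–1588, 1996.

B. Cai, J. Zhang, and Y. Guan. Latent network structure learning from high dimensional multivariate point processes. arXiv:2004.03569, 2020.

I. Csiszár and P. C. Shields. The consistency of the BIC Markov order estimator. *Ann. Stat.*, 28(6):1601–1619, 2000.

I. Csiszár and Z. Talata. Context tree estimation for not necessarily finite memory processes, via BIC and MDL. *IEEE Trans. Inf. Theory*, 52(3):1007–1016, 2006.

V. Didelez. Graphical models for marked point processes based on local independence. *J. R. Stat. Soc. B*, 70(1):245–264, 2008.

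N. Friedman and M. Goldszmidt. Discretizing continuous attributes while learning Bayesian networks. In *ICML*, 1996.

R. M. Gray and D. L. Neuhoff. Quantization. *IEEE Trans. Inf. Theory*, 44(6):2325–2383, 1998.

A. Gunawardana and C. Meek. Universal models of multivariate temporal point processes. In *AISTATS*, 2016.

B. Sun, Y. Yao, G.-Y. Hao, Y. Qiu, and K. Zhang. A conditional independence test in the presence of discretization. arXiv:2404.17644, 2024.

P. Zhang. Variable selection in nonparametric regression with continuous covariates. *Ann. Stat.*, 19(4):1869–1882, 1991.

## A Proofs

### A.1 Preliminaries

Let $P$ be the stationary law of the history, and $\|\cdot\|$ the norm of $L^2(P)$. On $[a,b]$ we have $d(u,v)\asymp(u-v)^2$. Hence $R(\mathcal A)\asymp\|f-E[f\mid\mathcal A]\|^2$, and for $\mathcal A\subset\mathcal B$,
$$R(\mathcal A)-R(\mathcal B)=E\,d\big(E[f\mid\mathcal B],E[f\mid\mathcal A]\big)\asymp\big\|E[f\mid\mathcal B]-E[f\mid\mathcal A]\big\|^2.\tag{1}$$

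Let $X$ be the window and $W$ the events older than $H$. Let $P_0$ be the law under which $W$ is unchanged and $X$ is an independent unit-rate Poisson process on $(0,H]\times\mathcal L$. The density $\rho=dP/dP_0$ is the likelihood of the window given $W$:
$$\rho=e^{|\mathcal L|H}\prod_i f_{l_i}(X_{t_i})\exp\Big(-\sum_{l'}\int_{-H}^0 f_{l'}(X_t)\,dt\Big),$$
where $(t_i,l_i)$ runs over the events in the window. It depends only on events of age at most $2H$, and
$$C^{-1-|X|}\le\rho\le C^{1+|X|}.\tag{2}$$
Let $m$ be the number of events of age at most $2H$. It has all exponential moments under both laws.

Every cell lies inside or outside the window. A design is *short* if all its cells lie inside. To handle the other designs we reveal the whole distant past, and define
$$R^-(Q)=R(\mathcal F_Q\vee W)\le R(Q).$$
There are at most $C^n$ designs with $n$ cells, since each partition is specified by a binary tree and an exponent $j<n$.

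### A.2 Approximation Rates

**Lemma 6.** *(a) Suppose $s\mapsto f(x_0+(s,l'))$ is nonconstant on an interval $J$, for some $x_0$. If the endpoints of the $l'$-cells of $Q$ cut $J$ into $q$ pieces, then $R^-(Q)\ge c_Jq^{-2}$. (b) If $l$ has a parent, then $R^-(Q)\ge c(|Q|+1)^{-r}$.*

*Proof.* Let $g=E[f\mid\mathcal F_Q\vee W]$. By (2), for each fixed $j$, $R^-(Q)$ is at least a constant times the Lebesgue integral of $(f-g)^2$ over windows with $j$ events, averaged over $W$.

(a) For all $x$ near $x_0$, the function $s\mapsto f(x+(s,l'))$ has oscillation at least some $\omega>0$ on $J$. Given $x$ and $W$, the predictor $g$ is constant on each piece. A $K$-Lipschitz function with oscillation $o$ on an interval has squared $L^2$ distance at least $o^3/(64K)$ from every constant. The oscillations on the pieces sum to at least $\omega$, so their cubes sum to at least $\omega^3/q^2$. Integrate over $x$.

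(b) For $r=2$ use (a) with $J=(0,H]$, recalling that events of age $H$ have no effect. For $r=1$, continuity gives an open set of $x$, a label, an interval $J$ and $\omega>0$ such that $|f(x+z+z')-f(x+z)|\ge\omega$ whenever $z,z'$ have that label and ages in $J$. If the ages lie in the same piece, the two windows have the same truncated counts, so $g$ errs by at least $\omega/2$ on one of them. Such pairs of ages have measure at least $|J|^2/(|Q|+1)$. Integrate over $x,z,z'$. □

*Proof of Theorem 1.* Lemma 6 gives the lower bound. For the upper bound, cut $(0,H]$ into cells of length $h\le1$ on every true edge. Form $X^\circ$ by replacing the events in each cell by $\min(\text{count},k)$ events at its midpoint. Then $f(X^\circ)$ is $\mathcal F_Q$-measurable.

We have $|f(X)-f(X^\circ)|\le Kmh$ unless some cell holds more than $k$ events, which has probability at most $Ch^k$. If $k=1$ and $r=2$, the inequality holds without exception. Thus $R(Q)\le Ch^r$, while $|Q|\asymp1/h$. □

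### A.3 Learning Rates

Put $p(Q)=N(Q)\tau/T$, $\kappa=(\log\tau)/\tau$ and $\delta=\tau^{-k-2}$. The design $\hat Q$ minimizes $\hat R+p$.

**Lemma 7.** *W.h.p., the following hold simultaneously for all $Q$:*

1. *$\hat R(Q)\ge R^-(Q)-C\kappa p(Q)-C\delta$;*
2. *if $Q$ is short, $\hat R(Q)\le R(Q)+C\kappa p(Q)+C\delta$;*
3. *if $f$ is constant, $\hat R(Q)\ge-C\kappa p(Q)$.*

*Proof.* Write $N=N(Q)$, so that $T\kappa p(Q)=N\log\tau$. Since $\sum_Q\tau^{-N(Q)}\to0$, each design may be allowed failure probability $\tau^{-N}$. Let $M$ be the compensated counting process of the $l$-events. For bounded predictable $u$ we use the standard inequality
$$E\exp\Big(\int u\,dM-\int\lambda(e^u-1-u)\,dt\Big)\le1.\tag{3}$$

*Step 1: restricting the rates to $[a,b]$.* Let $n_j$, $t_j$ and $\Lambda_j$ be the number of $l$-events, the duration, and the integral of $\lambda$ while the count vector is $j$. Put $\bar\theta_j=\Lambda_j/t_j\in[a,b]$, or $\bar\theta_j=a$ if $t_j=0$. Then
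$$\max_\theta\ell(\theta)=\ell(\bar\theta)+\sum_jd_j,\qquad d_j=d(n_j,\Lambda_j).$$
The concave function $\chi_j(u)=un_j-(e^u-1)\Lambda_j$ vanishes at 0. Its supremum is $d_j$, attained at $u^*=\log(n_j/\Lambda_j)$ when $n_j\ge1$. Let $\pi$ be a probability distribution with mass $c$ at 0 and mass $c/(1+i^2)$ at $\pm2^i$, $i\in\mathbb Z$. We claim that
$$\sum_u\pi(u)e^{\chi_j(u)}\ge\tau^{-C}e^{d_j/4}.$$

- If $n_j=0$, use $u=-1$, for which $\chi_j(u)\ge d_j/2$.
- If $|u^*|\le1/T$, then $d_j\le C$, and we use $u=0$.
- Otherwise use $u=\pm2^i$ between $u^*/2$ and $u^*$. Concavity gives $\chi_j(u)\ge d_j/2$. Since $|u^*|\le\max(\log(bT),d_j+1)$, we have $|i|\le C(\tau+\log(1+d_j))$.

This proves the claim. By (3), the product over $j$ of the left sides has mean at most 1. Markov's inequality gives $\sum_jd_j\le CN\log\tau$ for all $Q$ w.h.p. If $f$ is constant then $\ell(\bar\theta)=\ell(\lambda)$, which proves assertion 3.

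*Step 2: comparison with the best predictor.* Let $g=E[f\mid\mathcal F_Q\vee W]$, in the version given by Bayes' formula from $\rho$. It is a function of the events of age at most $2H$. Write $\mathcal H_t$ for the history up to time $t$. For $t\ge H$, the value $g_t$ is the conditional mean of $\lambda_t$ given the count vector and $\mathcal H_{t-H}$.

Fix $\theta\in[a,b]^N$. Put $u_t=\log(\theta_t/g_t)$ and $\xi_t=\theta_t-g_t-\lambda_tu_t$. The part of $\ell(\theta)-\ell(g)$ that comes from $[H,T]$ is
$$\Gamma=\int_H^Tu\,dM-\int_H^T\xi\,dt.$$
Here $|\xi_t|\le C|u_t|\le C$, and
$$E[\xi_t\mid\mathcal H_{t-H}]=E[d(g_t,\theta_t)\mid\mathcal H_{t-H}]\ge cE[u_t^2\mid\mathcal H_{t-H}].$$

For $0<\epsilon\le1$, Cauchy–Schwarz and (3) give $(Ee^{\epsilon\Gamma})^2\le E\exp\int_H^TV_t\,dt$, where $V_t=C\epsilon^2u_t^2-2\epsilon\xi_t$. For a small constant $\epsilon$, a second-order expansion gives $E[e^{HV_t}\mid\mathcal H_{t-H}]\le1$. Jensen's inequality and successive conditioning now yield
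$$E\exp\int_H^TV_t\,dt\le\frac1H\int_0^HE\prod_{i\ge1:\ s+iH\le T}e^{HV_{s+iH}}\,ds\le1.$$

Take a union bound over a grid of spacing $\delta$ in $[a,b]^N$, which has at most $\tau^{CN}$ points. W.h.p. there are at most $2bT$ $l$-events, and at most $\tau$ of them precede $H$. Rounding $\theta$ and restoring $[0,H]$ therefore cost at most $CT\delta$. So w.h.p., for all $Q$,
$$\ell(\bar\theta)\le\ell(g)+CN\log\tau+CT\delta.$$

*Step 3: concentration.* Let $g$ be any fixed function of the events of age at most $2H$, with values in $[a,b]$. Then
$$\ell(\lambda)-\ell(g)=\int\log(\lambda/g)\,dM+\int d(\lambda,g)\,dt.$$
Inequality (3) controls the first term. In the coupling of Section 3.1, the time until the last $2H$ units of two histories agree has uniformly bounded mean. Hence the second term has mean $T\,E\,d(f,g)+O(1)$, and its Doob martingale at integer times has bounded increments. With Azuma's inequality we obtain
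$$\Pr\big(|\ell(\lambda)-\ell(g)-T\,E\,d(f,g)|>Ty\big)\le Ce^{-cT\min(y,y^2)}.$$

Take $y=\delta+N/T$. The sum of these bounds over designs is at most $C\sum_nC^n\exp(-cT\delta^2-c2^n\delta)$. This tends to zero, as is seen by separating $n\le3\tau$ from $n>3\tau$. Applied to the $g$ of Step 2, the bound proves assertion 1. Applied to $E[f\mid\mathcal F_Q]$ for short $Q$, it proves assertion 2. □

From now on we work on the event of Lemma 7, with $T$ large. Put $n=|\hat Q|$ and $\hat p=p(\hat Q)$.

*Proof of Theorem 2.* By Lemma 7, $\hat R+p\to\infty$ as $|Q|\to\infty$, so a minimizer exists. If $f$ is constant, the empty design has $\hat R+p\le\tau/T$, while every other design has $\hat R+p\ge2(1-C\kappa)\tau/T$.

Otherwise, every short $Q$ satisfies
$$R^-(\hat Q)+(1-C\kappa)\hat p\le R(Q)+(1+C\kappa)p(Q)+C\delta.\tag{4}$$
Take the uniform design of Theorem 1 with $|Q|\asymp\tau$ and $N(Q)\le\sqrt T$. Then $R^-(\hat Q)$, $\hat p$ and $\hat R(\hat Q)$ are all at most $C\tau^{-r}$. In particular $N(\hat Q)\le T$ and $n\le C\tau$.

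Lemma 6 now shows that $n\ge c\tau$, that no true edge is missing, and that $R^-(\hat Q)\ge c\tau^{-r}$. Assertion 1 of Lemma 7 gives $\hat R(\hat Q)\ge c\tau^{-r}$. □

*Proof of Corollary 3.* Suppose $l$ has $j$ true parents and the new maximizer $\tilde Q$ has $\tilde j$ parents. The same comparison gives
$$R^-(\tilde Q)+\tilde j\tau^{-1/2}\le j\tau^{-1/2}+C\tau^{-1}.$$
Thus $\tilde j\le j$ and $R^-(\tilde Q)\to0$. By Lemma 6(a), no true edge is missing. □

We record two consequences of (4) for short $Q$:
$$|Q|\le n-1\ \Longrightarrow\ R^-(\hat Q)+\hat p/3\le R(Q)+C\delta,\tag{5}$$
$$|Q|\le n\ \Longrightarrow\ R^-(\hat Q)\le R(Q)+C\kappa\hat p+C\delta.\tag{6}$$

### A.4 Structural Consistency

In this subsection the process is regular. We first note that
$$\text{moving one event of }X\text{ by }u\text{ changes }\rho\text{ by at most }C^{1+m}|u|.\tag{7}$$
Between crossings with other events, the moving event's factor in $\rho$ changes at rate at most $Km$. The other factors and the integral change at bounded rates. At a crossing, $\rho$ is continuous by symmetry if the labels agree, and by gradual onset if they differ. We extend $\rho$ to coincident events by continuity.

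The next three lemmas bound the cost of a merge, the gain from a split, and the value of outside information.

**Lemma 8.** *Merging two sibling cells of a short design into a cell $I$ increases $R$ by at most $C(|I|^3+|I|^{k+1})$.*

*Proof.* Let $z$ be the configuration in $I$, and let $z^\circ$ consist of $\min(|z|,k)$ events at the midpoint. Let $\mathcal A$ be generated by the truncated counts outside $I$, and put
$$F(z)=E[f\mid\mathcal A,z]=\frac{E_0[f\rho\mid\mathcal A,z]}{E_0[\rho\mid\mathcal A,z]}.$$
The variable $F(z^\circ)$ is measurable for the merged design, and the predictor before the merge is a conditional expectation of $F(z)$. By (1), the increase is at most $C\|F(z)-F(z^\circ)\|^2$.

The difference vanishes when $z$ is empty. The case $|z|>k$ has probability at most $C|I|^{k+1}$. Suppose $1\le|z|\le k$, and put $\zeta=E_0[C^{1+m-|z|}\mid\mathcal A]$. By (7), replacing $z$ by $z^\circ$ changes the numerator and denominator by at most $|I|\zeta$. By (2) and Jensen's inequality, the reciprocal of the denominator is at most $\zeta$. Hence $|F(z)-F(z^\circ)|\le C|I|\zeta^2$.

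Under $P_0$, the configuration $z$ is independent of the events outside $I$, and $\zeta$ has bounded moments. So $E_0[\rho\zeta^4\mathbf 1_{1\le|z|\le k}]\le C|I|$, which completes the proof. □

**Lemma 9.** *Let $k\ge2$. Let $\mathcal G$ be generated by the truncated counts in disjoint cells of the window that cover $S_e$ for every true edge $e$ into $l$. Suppose a cell $I\subset S_e\setminus Z$ on such an edge has its midpoint at distance $D$ from $Z$. Splitting $I$ decreases $R(\mathcal G)$ by at least $c|I|^3D^{2\alpha}$.*

*Proof.* Consider the atom of $\mathcal G$ on which the cells contain exactly one event, and it lies in $I$. There $f=\varphi_e(s)$, where $s$ is the event's age. By (2), the probability of this atom with age in $ds$ is $\asymp ds$. The split divides it into two atoms, each of probability $\asymp|I|$.

The profile is monotone on $I$. Since $D\ge|I|/2$, we have $|\varphi_e'|\ge cD^\alpha$ on the middle half of $I$. The means of $f$ on the two atoms therefore differ by at least $c|I|D^\alpha$. Apply (1). □

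**Lemma 10.** *Let $U$ be a union of disjoint cells of the window, each of length at most $h\le H$. Let $\mathcal G$ be generated by their truncated counts, and let $Y$ be the entire history outside $U$. Let $\psi$ be a function of the events in $U$, with $|\psi|\le b$ and $E[\psi\mid\mathcal G]=0$. For $0<\epsilon<1$,*
$$\|E[\psi\mid\mathcal G\vee Y]\|^2\le C_\epsilon\,h\,\|\psi\|^{2(1-\epsilon)}.\tag{8}$$
*If $f$ depends only on the events in $U$ and $\psi=f-E[f\mid\mathcal G]$, then*
$$\|E[\psi\mid\mathcal G\vee Y]\|^2\le C(h^4+h^{k+1}).\tag{9}$$

*Proof.* Write $x$ for the events in $U$ and $y$ for the value of $Y$. Let $x^\circ$ be the truncated midpoint configuration, and $m^\circ$ the value of $m$ at $(x^\circ,y)$. Let $S$ be the event that some cell holds at least $k$ events, and $O$ the event that some cell holds more than $k$. Let $\nu$ denote expectation over $x$ under $P_0$ given $\mathcal G$, with $y$ fixed.

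At most $m^\circ$ cells show the count $k$. Under $\nu$ their excess counts are independent. Each equals $j$ with probability at most $h^j/j!$, and equals 0 with probability at least $e^{-h}$. For each constant $B\ge1$, it follows that
$$\nu(B^m)\le C^{1+m^\circ},\qquad\nu(B^m\mathbf 1_O)\le C^{1+m^\circ}h\mathbf 1_S,\qquad\nu(\rho)\ge C^{-1-m^\circ}.\tag{10}$$

Let $\bar\rho(x)=E_0\rho(x,Y)$. It satisfies (2) and (7), with $|x|$ in the exponents. The hypothesis on $\psi$ says that $\nu(\psi\bar\rho)=0$. Hence
$$E[\psi\mid\mathcal G\vee Y]=\frac1{\nu(\rho)}\,\nu\Big(\psi(x)\Big[\rho(x,y)-\bar\rho(x)\frac{\rho(x^\circ,y)}{\bar\rho(x^\circ)}\Big]\Big).$$
The bracket vanishes at $x=x^\circ$. Off $O$, we reach $x^\circ$ from $x$ by moving each event at most $h$. By (2), (7) and (10),
$$|E[\psi\mid\mathcal G\vee Y]|\le\nu\big(C^{1+m}|\psi|(h+\mathbf 1_O)\big).\tag{11}$$
By Cauchy–Schwarz and (10), the square of the right side is at most $C^{1+m^\circ}h\,\nu(\psi^2)$. By (2), this has expectation at most $hE[C^{1+m}\psi^2]$. Hölder's inequality gives (8).

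For (9), we have $|f(x)-f(x^\circ)|\le Kmh+b\mathbf 1_O$. Averaging with (10) gives $|E[f\mid\mathcal G]-f(x^\circ)|\le C^{1+m^\circ}h$. Thus $|\psi|\le C^{1+m}(h+\mathbf 1_O)$, and the right side of (11) is at most $C^{1+m^\circ}(h^2+h\mathbf 1_S)$. Square and integrate, using
$$E[C^{1+m}\mathbf 1_S]\le C\sum_I|I|^k\le Ch^{k-1}.\qquad\square$$

*Proof of Theorem 4.* Theorem 2 covers labels without parents, so assume $l$ has a parent. Then $n\asymp\tau$ and $R^-(\hat Q)\to0$. Put $\gamma=\tau^{-3}$, and note that $\delta=o(\gamma)$.

Each true edge of $\hat Q$ covers $S_e$. Otherwise its horizon would take one of finitely many values below $\sup S_e$, and Lemma 6(a) would bound $R^-(\hat Q)$ away from zero. Form a short design $Q$ from $\hat Q$ by deleting the false edges and cutting each true edge back to the smallest horizon that covers $S_e$. We must show that $Q=\hat Q$.

Let $U$ be the union of those cells of $Q$ that meet their edge's set $S_e$. Define $\mathcal G$ and $Y$ as in Lemma 10, and put
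$$\Phi=R(\mathcal G)-R(\mathcal G\vee Y),\qquad\Psi=\Phi+\gamma.$$
Since $\mathcal G\subset\mathcal F_Q\subset\mathcal F_{\hat Q}\vee W\subset\mathcal G\vee Y$,
$$R(Q)\le R(\mathcal G)\le R^-(\hat Q)+\Phi.\tag{12}$$
Thus $\Phi$ bounds the value of everything we deleted. We show that it is smaller than the value of one split.

*Step 1: no refinement gains much.* In a short design with at least $n$ cells, the shortest cell has length at most $C/n$, and its sibling is also a cell. By Lemma 8, merging the two costs at most $C\gamma$.

Let $\mathcal G'$ arise from $\mathcal G$ by $j\ge0$ splits. Perform the same splits in $Q$, and then use at most $j+1$ such merges to get down to at most $n-1$ cells. By (5) and (12),
$$R(\mathcal G)-R(\mathcal G')+\hat p/3\le\Phi+C(j+1)\gamma.\tag{13}$$

*Step 2: $\Psi\to0$.* For bounded $\xi\ge0$, (2) and Cauchy–Schwarz give $E\xi\le C(E_0\xi)^{1/2}$ and $E_0\xi\le C(E\xi)^{1/2}$. Under $P_0$, the variable $Y$ is independent of the events in $U$. So $E_0[f\mid\mathcal G]$ is the best $\mathcal G\vee Y$-measurable predictor of $f$ in $L^2(P_0)$. With $g=E[f\mid\mathcal G\vee Y]$,
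$$\Phi\le R(\mathcal G)\le C\big(E_0(f-E_0[f\mid\mathcal G])^2\big)^{1/2}\le C\big(E_0(f-g)^2\big)^{1/2}\le CR^-(\hat Q)^{1/4}\to0.$$

*Step 3: long cells lie near $Z$.* Let $I$ be a cell of $U$ on edge $e$, and let $q$ be a common denominator of the endpoints of $S_e$. All endpoints of $I$ and $S_e$ are multiples of $\min(|I|,1)/q$, so $|I\cap S_e|\ge c|I|$. A bounded number of splits of $I$ therefore produces a cell $I'\subset S_e\setminus Z$ with $|I'|\ge c|I|$.

Put $D_I=\sup_{s\in I}\operatorname{dist}(s,Z)$. The midpoint of $I'$ is at distance at least $\max(|I'|/2,\,D_I-|I|)\ge cD_I$ from $Z$. Splitting $I'$ and applying Lemma 9 and (13) gives
$$|I|^3D_I^{2\alpha}\le C\Psi.$$
Let $h_0$ be a power of two with $h_0\asymp\Psi^{3/10}$, and put $\sigma=1/(20\alpha)$. Every cell of $U$ longer than $h_0$ lies within $C\Psi^\sigma$ of $Z$. The total length $\beta$ of these cells is therefore at most $C\Psi^\sigma$. In particular, the largest cell length in $U$ tends to zero.

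*Step 4: $\Phi=o(\gamma)$.* For a power of two $h\ge h_0$, form $\mathcal G_h$ by splitting the cells of $U$ until their lengths are at most $h$. For $h>h_0$ put $\psi_h=E[f\mid\mathcal G_{h/2}]-E[f\mid\mathcal G_h]$. Then
$$f-E[f\mid\mathcal G]=\sum_{h_0<h\le H}\psi_h+\big(f-E[f\mid\mathcal G_{h_0}]\big).$$
If $\psi_h\ne0$, then $h\le\beta$, and forming $\mathcal G_{h/2}$ takes at most $2\beta/h$ splits. By (1) and (13), $\|\psi_h\|^2\le C\Psi\beta/h$.

Condition the decomposition on $\mathcal G\vee Y$. Conditioning a term on the larger field $\mathcal G_h\vee Y$ instead can only increase its norm. So (1), (8) and (9) give
$$\Phi^{1/2}\le C_\epsilon(\Psi\beta)^{(1-\epsilon)/2}\sum_{h\le H}h^{\epsilon/2}+C\big(h_0^4+h_0^{k+1}\big)^{1/2}.$$
The sum is a convergent geometric series. Choose $\epsilon$ so that $(1+\sigma)(1-\epsilon)>1$. Because $k\ge3$, we have $h_0^4+h_0^{k+1}\le C\Psi^{6/5}$. Hence $\Phi\le C\Psi^{1+\sigma'}$ for some $\sigma'>0$.

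By Step 2, $\Phi=o(\Phi+\gamma)$, and so $\Phi=o(\gamma)$. Taking $j=0$ in (13) also gives $\hat p\le C\gamma$.

*Step 5: the exchange.* Fix a true edge $e$ and a compact interval $J\subset S_e\setminus Z$ of positive length. By Step 3, the cells contained in $J$ cover at least half of it, so one has length at least $c/n$. By Lemma 9, splitting it yields a design $Q'$ with $R(Q')\le R(Q)-c\gamma$.

If $Q\ne\hat Q$, then $|Q'|\le n$. Inequalities (6) and (12) then give
$$c\gamma\le\Phi+C\kappa\hat p+C\delta=o(\gamma),$$
a contradiction. □

### A.5 False Edges

*Proof of Theorem 5.* Take $l=\mathtt B$. By Theorem 2, `A` is a parent in $\hat Q$, $n\asymp\tau$, and $R^-(\hat Q)\to0$. Suppose `A` is the only parent, and let $Q$ be the part of $\hat Q$ inside $(0,2]$. The `A`-events in the window are independent of $W$, so $R(Q)=R^-(\hat Q)$. By Lemma 6(a), $Q$ covers $(0,2]$.

The cells meeting $J=(1/2,1]$ have lengths tending to zero. To see this, suppose one cell contains a subinterval of $J$ of small fixed length. Consider windows with exactly $k$ or exactly $k+1$ `A`-events, all in that subinterval. The two kinds have the same truncated counts and probabilities bounded below, and their values of $f$ differ by at least $1/8$. This contradicts $R(Q)\to0$.

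We now trade one `A`-cell for a `D`-cell. Until the final comparison, all constants are independent of $\eta\le1/200$.

*The merge.* Let $h$ be the length of the shortest cell in $J$. Merge it with its sibling to obtain $Q_1$. Put $\Sigma=\sum_I|I|^{k+2}$, summed over the cells of $Q_1$ in $J$. Then $\Sigma\ge h^{k+1}/2$, and convexity gives $\Sigma\ge cn^{-k-1}$.

Since `A` is Poisson, the function $F(z)$ in the proof of Lemma 8 averages $f$ over a law of the remaining events that does not depend on $z$. Windows with at most $k$ events in the merged cell therefore contribute at most $Ch^3$ to the cost. In the plateau variant they contribute nothing, since $v$ is constant on $J$. The other windows contribute at most $Ch^{k+1}$. In both cases of the theorem,
$$R(Q_1)\le R(Q)+C_0\Sigma.\tag{14}$$

*The false cell.* Form $Q_2$ from $Q_1$ by adding the edge `D` → `B` with the single cell $(0,1]$. Let $V$ indicate that this cell is occupied. Given the `A`-events, $V=1$ with probability
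$$q=1-\exp\Big(-\int_0^1f_{\mathtt D}(X_{-u})\,du\Big),$$
which depends only on `A`-events of age at most 2.

For a cell $I\subset J$ of $Q_1$, let $E_I$ be the atom on which $I$ shows the count $k$ and every other `A`-cell is empty. Then $P(E_I)\ge c|I|^k$. Let $O$ be the event that $I$ holds more than $k$ events, so $P(O\mid E_I)\asymp|I|$. On $E_I$ the following hold.

- The function $f$ varies by at most $C|I|$ on each of $O$ and $O^c$. It is larger on $O$ by at least $1/4-C|I|$.
- On $O^c$ the term $w_{(k+1)}$ vanishes throughout the last unit of time. So $q\le2\eta$, and $q$ varies by at most $C|I|$.
- On $O$ we have $w_{(k+1)}\ge1/8$ at lags $u\in[1/8,3/8]$. So $q\ge1-e^{-1/32}$.

Decompose the covariance of $f$ and $q$ according to $O$. The term between the two groups is at least $c|I|$, and the terms within them total at most $C|I|^2$ in absolute value. Thus, for large $T$,
$$\operatorname{Cov}(f,V\mid E_I)=\operatorname{Cov}(f,q\mid E_I)\ge c|I|,\qquad\operatorname{Var}(V\mid E_I)\le2\eta+C|I|\le3\eta.$$
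The atoms $E_I$ are disjoint, so (1) gives
$$R(Q_1)-R(Q_2)\ge c\sum_IP(E_I)\frac{\operatorname{Cov}(f,V\mid E_I)^2}{\operatorname{Var}(V\mid E_I)}\ge\frac{c_0}{\eta}\,\Sigma.\tag{15}$$

*The comparison.* Fix $\eta$ small enough that $c_0/\eta\ge C_0+1$. Since $|Q_1|\le n-1$, inequalities (5) and (14) give $\hat p\le C\Sigma+C\delta$. Since $|Q_2|\le n$, inequalities (6), (14) and (15) give
$$\Sigma\le C\kappa\hat p+C\delta\le C\kappa\Sigma+C\delta.$$
But $\kappa\to0$, $\Sigma\ge c\tau^{-k-1}$ and $\delta=\tau^{-k-2}$, so this fails for large $T$. Hence $\hat Q$ has a parent other than `A`. □
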